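\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,xcolor,mdframed}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{mdresult}{Result}
\newenvironment{result}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lnp}{\ln^{+}}

\title{Recency Without Foresight: Instance-Optimal Regret for Sliding-window Streaming Multi-armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

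\begin{abstract}
In sliding-window streaming multi-armed bandits (MABs), $n$ arms arrive one at a time, each expires after $W$ arrivals, and only a few can be stored. Braverman, Wang, Wang, and Zhou showed that with $o(W)$ stored arms, the worst-case regret is linear in the number of pulls $T$. We determine what small memory can achieve on \emph{every} instance.

Let $\OPT_m$ be the regret of the best policy that stores $m$ arms and knows the whole stream in advance. For equal pull budgets, we give a single-pass algorithm that stores $O(m\log(2+T/n))$ arms, regardless of $W$, and has regret $\OPT_m+\widetilde O(n^{1/3}T^{2/3})$. The logarithmic overhead is necessary, even for matching a constant multiple of $\OPT_m$. More generally, with $M\le W^{0.99}$ arms of memory, the price per pull of not knowing the future is $e^{-\Theta(M/m)}/\Theta(M)$. We also give a formula, tight up to a constant factor, for the memory needed to meet prescribed targets against all $m$ at once. For approximate pure exploration, in contrast, $2m+1$ arms suffice. These results bound the memory that any number of additional passes can save.
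\end{abstract}

\section{Introduction}

In streaming multi-armed bandits (MABs), the arms are presented one after another, and an arm that is not stored cannot be pulled again \cite{LSPY18,AW20}. When arms never expire, little memory goes a long way. A constant number of stored arms suffices for optimal approximate exploration \cite{JHTX21}, and $O(\log^* n)$ arms give the optimal single-pass regret $\Theta(n^{1/3}T^{2/3})$ \cite{Wan23}. One reason is that a player who knew all the means would keep just one arm.

\paragraph{Sliding-window streaming multi-armed bandits.}
Braverman, Wang, Wang, and Zhou \cite{BWWZ26} recently added recency to this model: only the last $W$ arms may be used. They track an $\eps$-best arm with $O(1/\eps)$ memory by keeping the newest arm in each of $O(1/\eps)$ buckets of empirical means. For regret, their conclusion is negative. Memory below $W/2$ forces regret linear in $T$, and the bucket algorithm needs about $(T/n)^{1/3}$ arms to reach the rate $T^{2/3}$. They ask whether additional passes could reduce the memory.

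Their regret lower bound does not use the noise in the rewards. It uses a stream in which many arms take turns being the best, so that they cannot all be kept. This says little about a stream on which a few well-chosen arms would suffice. The difficulty on such a stream is that \emph{which} arms are worth keeping depends on arms that have not arrived yet. This leads to the following question:
\begin{quote}
How much memory does a single-pass algorithm need in order to match, on every stream, the best possible use of $m$ arms of memory?
\end{quote}

\subsection{Our contributions}

We answer this question for regret minimization and for exploration; Table~\ref{tab:results} gives an overview. Throughout, $R_T$ is the epoch-wise regret of \cite{BWWZ26}, and $\OPT_m$ is the least regret of an $m$-arm policy that knows all past and future means. No $m$-arm algorithm has regret below $\OPT_m$ on any instance. In this overview, $n\ge 2W$ and each arrival comes with $T/n$ pulls.

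\paragraph{Regret minimization.}
The advantage of knowing the future decays exponentially in the ratio of the two memories.

\begin{result}[Informal statement of Theorems~\ref{thm:lb} and~\ref{thm:noise} and Corollary~\ref{cor:exp}]\label{res:one}
For every $K\ge1$, there is a single-pass algorithm with $O(K)$ arms of memory such that, on every instance,
\[
\E[R_T]\le\min_{m\ge1}\Big\{\OPT_m+\frac TK\,e^{-K/m}\Big\}+\frac{TW}{Kn}+3(n\ln W)^{1/3}T^{2/3}.
\]
The term $TW/(Kn)$ can be dropped if $m$ is fixed in advance. Conversely, for every $m\ge2$ and every algorithm with memory $M\le W^{0.99}/16$, some instance has
\[
\E[R_T]\ge\OPT_m+\Omega\Big(\frac TM\,e^{-O(M/m)}+n^{1/3}T^{2/3}\Big).
\]
\end{result}

Thus $O(m\log(2+T/n))$ arms give regret $\OPT_m+\widetilde O(n^{1/3}T^{2/3})$. For constant $m$, this is exponentially less memory than buckets need for the same guarantee. The coefficient of $\OPT_m$ is exactly one, and our lower bound persists if any larger constant is allowed.

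Result~\ref{res:one} comes from a description of all the guarantees that can hold simultaneously. Write $\lnp z=\max\{0,\ln z\}$.

\begin{result}[Informal statement of Corollary~\ref{cor:char}]\label{res:two}
Let $6(n\ln W/T)^{1/3}\le\eta_1=\eta_2\le\eta_3\le\cdots$. The least memory with which one algorithm guarantees $\E[R_T]\le\OPT_m+\eta_mT$ for all $m$ and all instances is
\[
\Theta\Big(1+\max_{m\ge1}\;m\lnp\frac1{m\eta_m}+\sum_{m\ge1}\lnp\frac{W}{n\,m\eta_m}\Big),
\]
provided that the expression in parentheses is at most $W^{0.99}$.
\end{result}

The condition on $\eta_1$ is necessary up to a factor $O(\ln^{1/3}W)$, since smaller targets require $\Omega(W)$ memory. For $\eta_m\equiv\eps$, the formula gives $\Theta(1/\eps)$, the memory of the bucket algorithm.

\paragraph{Pure exploration.}
For exploration there is no logarithmic overhead.

\begin{result}[Informal statement of Theorem~\ref{thm:explore}]
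For every $\xi>0$, there is a single-pass algorithm with $2m+1$ arms of memory that tracks an $(\eps+\xi)$-best arm on every stream on which some $m$-arm policy can track an $\eps$-best arm.
\end{result}

Whatever an algorithm learns in earlier passes, it is at best clairvoyant in the current one. Our results therefore address the multi-pass question of \cite{BWWZ26} instance by instance. Up to the stated error terms, earlier passes save at most a factor of about two for exploration, and at most a logarithmic factor for regret. The latter is attained (Remark~\ref{rem:pass}).

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Task & Space & Guarantee & Remark\\
\midrule
Regret & $(W-1)/2$ & $\Omega(T/W^2)$ in the worst case & \cite{BWWZ26}\\
Regret & $O(1/\eps)$ & $O(\eps T)+\widetilde O(n/\eps^2)$ & \cite{BWWZ26}\\
\midrule
Regret, one $m$ & $M$ & $\OPT_m+\frac{T}{\Theta(M)}e^{-\Theta(M/m)}+\widetilde\Theta(n^{1/3}T^{2/3})$ & Upper and lower\\
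Regret, all $m$ & Result~\ref{res:two} & $\min_m\{\OPT_m+\eta_mT\}$ & Upper and lower\\
Exploration & $2m+1$ & error $\eps+\xi$ if $m$ arms allow error $\eps$ & Upper bound\\
\bottomrule
\end{tabular}
\caption{Earlier bounds (top) and the bounds of this paper (bottom).}\label{tab:results}
\end{table}

\paragraph{Our techniques.}
Plot each arm's mean against its expiry time. The undominated arms form a descending staircase, and the reward of a stored set is the area that it covers. Later arrivals outlive the whole staircase, so they make a \emph{suffix} of it useless. An algorithm must therefore choose one set that is good for every prefix, and must do so online.

We split the staircase into cells with increasing \emph{prices} $\lambda_1,\lambda_2,\dots$ and store two arms per cell. One arm secures a floor above which no single arm adds more than $\lambda_j$ of area. The other adds exactly $\lambda_j$. If the useful prefix ends in cell $j$, any $m$ arms beat ours by at most $m\lambda_j-\sum_{i<j}\lambda_i$. This quantity stays constant when the prices grow by a factor $1+1/m$ per cell, and that growth limits the number of cells.

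The bound is affine in $m$, so a single line records our cumulative deficit against all benchmarks. We set the prices to keep this line below the target curve, and show that the benchmarks for which it comes close cost no more memory than a single benchmark. This explains the maximum in Result~\ref{res:two}.

For the lower bound we use, as \cite{BWWZ26} do, a staircase followed by a flat tail. Our staircase has many scales, and the tail selects the one that matters only after the algorithm has divided its memory among them.

\paragraph{Additional related work.}
The closest earlier work is that of Becchetti and Koutsoupias \cite{BK09}, who introduced competitive analysis for the sum of sliding-window maxima with exactly observed values. They obtained the ratio $1+\Theta(1/k)$ for memory $k$. Our benchmark is their offline optimum, used with memory augmentation in the sense of Sleator and Tarjan \cite{ST85}. To our knowledge, the exponential improvement is new even in their setting (Remark~\ref{rem:bk}).

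Several ingredients have classical sources. Splitting a window into a suffix and a prefix of fixed blocks is from \cite{vH92,GW93}. Exponential prices are standard in online packing \cite{AAP93}, the expression $m\ln(1/\eta)$ is familiar from offline greedy coverage \cite{NWF78}, and our accounting across blocks is in the spirit of approachability \cite{Bla56}.

Regret in streams without expiry is studied in \cite{MPK21,AKP22,Wan23,HYZ25,YZZ25}, and Theorem~\ref{thm:noise} adapts the single-pass argument of that literature. The sliding windows of \cite{BGWWZ26} range over rounds with a fixed set of experts, which is a different problem.

\section{Problem Definition and Preliminaries}

\begin{definition}[Sliding-window streaming MABs \cite{BWWZ26}]
Arms $1,\dots,n$ have unknown reward distributions on $[0,1]$ with means $\mu_1,\dots,\mu_n$, and all pulls are independent. The window size $W\ge2$ and the \emph{budgets} $T_1,\dots,T_n$, whose sum is $T$, are given in advance.

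In \emph{epoch} $t$, arm $t$ arrives, and the arms $i$ with $t-W<i\le t$ are \emph{valid}. The \emph{accessible} set $A_t$ consists of arm $t$ and the valid arms in the stored set $S_{t-1}$, where $S_0=\emptyset$. An algorithm with memory $M\ge1$ makes exactly $T_t$ pulls in $A_t$, and then chooses $S_t\subseteq A_t$ with $|S_t|\le M$.

Let $\mu_t^*$ be the largest valid mean. A pull of arm $i$ in epoch $t$ costs $\mu_t^*-\mu_i$, and the \emph{regret} $R_T$ is the total cost.
\end{definition}

We give every arrival an epoch, whereas \cite{BWWZ26} use $n-W+1$ epochs. The budgets are \emph{equal} if $T_t=B$ for all $t$. In that case we write
\[
\zeta=\big((\ln W)/B\big)^{1/3},\qquad\text{so that}\qquad\zeta T=(n\ln W)^{1/3}T^{2/3}.
\]

\begin{definition}[Clairvoyant regret]
An \emph{$m$-schedule} is any sequence $(S_t)$ that obeys these rules with memory $m$. We define
\[
\OPT_m=\min_{m\text{-schedules}}\ \sum_{t=1}^nT_t\Big(\mu_t^*-\max_{i\in A_t}\mu_i\Big).
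\]
\end{definition}

Every run of an algorithm with memory $m$ produces an $m$-schedule, so it has $R_T\ge\OPT_m$.

\begin{problem}[Instance-optimal regret]
A \emph{profile} is a nondecreasing sequence $\eta=(\eta_m)_{m\ge1}$ of positive reals. An algorithm \emph{achieves} $\eta$ if $\E[R_T]\le\OPT_m+\eta_mT$ for all $m$ and all instances. Find the least memory with which $\eta$ can be achieved.
\end{problem}

For $\nu\ge1$, we define
\[
\Psi(\eta)=\max_{m\ge1}\,m\lnp\frac1{m\eta_m},\qquad
\Phi(\eta)=\sum_{m\ge1}\lnp\frac1{m\eta_m},\qquad
\Gamma(\eta,\nu)=1+\Psi(\eta)+\Phi(\nu\eta).
\]
We will often use the following facts for $y,z>0$. The last one holds because $z^k/k!\le e^z$.
\begin{equation}\label{eq:log}
\lnp(yz)\le\lnp y+\lnp z,\qquad m\lnp(z/m)\le z,\qquad\sum_{m\ge1}\lnp(z/m)\le z.
\end{equation}

\section{A Lower Bound for Instance-Optimal Regret in Sliding-Window MABs}

We first show that not knowing the future has a price even when there is nothing to estimate.

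\begin{theorem}\label{thm:lb}
Let the budgets be equal, $n\ge2W$, $1\le M\le W/4$, and $\rho\ge1$. Put $R=\lfloor\log_2(W/(2M))\rfloor$ and $D=\ln(26\rho)+(\ln W)/R$. The following hold for every randomized algorithm with memory $M$, even if only instances with deterministic rewards are considered.
\begin{enumerate}
\item[(a)] For every $m\ge2$, some instance has $\E[R_T]>\rho\,\OPT_m+\frac{T}{256M}\,e^{-6DM/m}$.
\item[(b)] Let $\eta$ be a profile with $\eta_1=\eta_2$. If $\E[R_T]\le\rho\,\OPT_m+\eta_mT$ for all $m$ and all instances, then $\Gamma(\eta,n/W)=O(DM)$.
\end{enumerate}
Here $D=O(1)$ whenever $\rho=O(1)$ and $M\le W^{0.99}$.
\end{theorem}

A \emph{design} is a finite nonincreasing sequence of positive integers $a_1,a_2,\dots$ with sum $2M$. We call its indices \emph{levels}. Both parts of the theorem follow from one construction.

\begin{lemma}\label{lem:design}
For every design and every integer $1\le P\le n/(2W)$, there are an instance and levels $\ell_1,\dots,\ell_P$ such that, for all $m\ge2\max_pa_{\ell_p}$,
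\[
\E[R_T]-\rho\,\OPT_m>\frac{BW}{64M}\sum_{p=1}^Pe^{-(\ell_p-1)D}.
\]
\end{lemma}

\begin{proof}
Let $Q=13\rho$. Write $\ell=qR+k$ with $q\ge0$ and $1\le k\le R$, and call $q$ the \emph{run} of level $\ell$. Define
\[
w_\ell=2^{R-k},\qquad Y_\ell=\tfrac12Q^{1-\ell}W^{-q},\qquad\gamma_\ell=w_\ell Y_\ell.
\]
Since $k\le\ell$, $q\le(\ell-1)/R$, and $2^R>W/(4M)$, we have
\begin{equation}\label{eq:gamma}
\gamma_\ell\ge2^{R-2}(2Q)^{1-\ell}W^{-(\ell-1)/R}>\frac{W}{16M}\,e^{-(\ell-1)D}.
\end{equation}
Let $y_\ell=1-\sum_{\ell'>\ell}Y_{\ell'}$, where the sum is over the levels of the design. Then $1-y_\ell\le Y_\ell/(Q-1)$.

\emph{The instance.} The \emph{staircase} is the following sequence of $W$ arms with nonincreasing means. It starts with padding arms of mean $1$ and continues with the levels in decreasing order of $\ell$. Level $\ell$ has $a_\ell$ \emph{steps}. For $c=0,\dots,a_\ell-1$, step $c$ consists of $w_\ell$ arms of mean $y_\ell-cY_\ell/a_\ell$. The levels contain at most $2M\cdot2^{R-1}\le W/2$ arms, so the padding is nonempty.

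A \emph{period with cut $\ell$} is the staircase followed by $W$ arms of mean $y_\ell-Y_\ell$. All these means lie in $[0,1]$. The instance consists of $P$ periods, followed by arms of mean $1$. Within a period, we number arms and epochs from $1$. For $2\le i\le W$, arm $i$ is then the oldest valid arm in epoch $W+i-1$.

\emph{The regret of the algorithm.} We fix the cuts in order. Given the earlier cuts, the distribution of the stored set after epoch $W$ of a period does not depend on that period's cut. Since $\sum_\ell a_\ell=2M$, some level $\ell$ has at most $a_\ell/2$ stored arms in expectation. We make it the cut.

In expectation, at least $a_\ell/2$ steps of this level have no stored arm. Let $i$ be an arm of such a step. In epoch $W+i-1$, it is valid, and every accessible arm has mean at most $\mu_i-Y_\ell/a_\ell$. The expected regret of the period is therefore at least $B\cdot(a_\ell/2)\cdot w_\ell\cdot Y_\ell/a_\ell=B\gamma_\ell/2$.

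\emph{The regret of a schedule.} Split the arms that precede level $\ell$ into two parts. The part $F$ holds the levels in the same run as $\ell$, and the part $E$ holds everything earlier. The schedule keeps at most $2a_\ell$ arms, each until it expires:
\begin{itemize}
\item the last arm of $E$;
\item for $c=1,\dots,a_\ell-1$, the last arm of $F$ with mean at least $y_\ell+c(1-y_\ell)/a_\ell$, if there is one;
\item the last arm of each step of level $\ell$.
\end{itemize}
Every mean in $E$ is at least $1-Y_\ell/(W(Q-1))$, and some arm of $E$ is accessible until all of $E$ has expired. These at most $2W$ epochs cost at most $2BY_\ell/(Q-1)$.

While the oldest valid arm is in $F$, a pull costs at most $(1-y_\ell)/a_\ell$. For this we use the stored arms of $F$ and the stored arm of mean $y_\ell$. The design is nonincreasing and the step lengths halve within a run, so $|F|\le a_\ell w_\ell$. These epochs cost at most $B\gamma_\ell/(Q-1)$.

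While the oldest valid arm is in level $\ell$, the schedule holds a best arm. After that, the arriving arm is a best arm. The period thus costs at most $3B\gamma_\ell/(Q-1)\le B\gamma_\ell/(4\rho)$. The epochs after the last period cost the schedule nothing.

Hence $\E[R_T]-\rho\,\OPT_m\ge\frac B4\sum_p\gamma_{\ell_p}$, and \eqref{eq:gamma} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
For (a), let $a=\lfloor m/2\rfloor\ge m/3$. Take the design with $\lceil2M/a\rceil$ levels whose entries equal $a$, except that the last may be smaller. Every level has $\ell-1\le6M/m$. Apply Lemma~\ref{lem:design} with $P=\lfloor n/(2W)\rfloor\ge n/(4W)$.

For (b), put $Z=256M$ and $\nu=n/W$. Part (a) gives $\eta_m>e^{-6DM/m}/Z$ for $m\ge2$. With \eqref{eq:log} and $\eta_1=\eta_2$, this yields $\Psi(\eta)\le6DM+Z$.

Next, let $\bar a_\ell$ be the number of integers $a\ge1$ with $Z\nu\eta_{2a}\le e^{-(\ell-1)D}$. This number, possibly infinite, is nonincreasing in $\ell$. Suppose $\sum_\ell\bar a_\ell\ge2M$. Then there is a design with $a_\ell\le\bar a_\ell$. Lemma~\ref{lem:design} with $P=1$ gives an instance and a value $m=2a_{\ell_1}$ with
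\[
\E[R_T]-\rho\,\OPT_m>\frac{BW}{64M}\,Z\nu\eta_m=4\eta_mT,
\]
a contradiction. So $\sum_\ell\bar a_\ell<2M$. Each $a$ is counted by at least $\frac1D\lnp\frac1{Z\nu\eta_{2a}}$ values of $\ell$, and therefore
\[
\sum_{a\ge1}\lnp\frac1{Z\nu\eta_{2a}}\le2DM.
\]
For each $m$, the integer $a=\max\{1,\lfloor m/2\rfloor\}$ has $\eta_m\ge\eta_{2a}$, and each $a$ arises from at most three values of $m$. By \eqref{eq:log}, $\Phi(\nu\eta)\le6DM+Z$.
\end{proof}

\section{Sliding-Window Algorithms for Instance-Optimal Regret}\label{sec:alg}

We now match Theorem~\ref{thm:lb}. The algorithm also handles unequal budgets. The proofs for this section are in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:ub}
Let $\eta$ be a profile and let $s\ge1$ be an integer. Suppose that all $T_t\ge s$, and that any $W-1$ or fewer consecutive epochs have total budget at most $T/\nu$, where $\nu\ge1$. There is a deterministic single-pass algorithm with memory $O(\Gamma(\eta,\nu))$ such that, for all instances and all $m\ge1$,
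\[
\E[R_T]\le\OPT_m+\eta_mT+ns+T\sqrt{\frac{\ln W}{2s}}.
\]
In particular, for equal budgets and $n\ge W$, memory $O(\Gamma(\eta,n/W))$ suffices for $\E[R_T]\le\OPT_m+(\eta_m+3\zeta)T$.
\end{theorem}

\subsection{A summary of one block}

We pull each arm $s$ times on arrival and call its empirical mean its \emph{value}. Values are never updated. We divide the stream into \emph{blocks} of $L=W-1$ arms. The \emph{leader} is an arm of largest value so far in the current block.

Fix a block that has a successor, and let its values be $v_1,\dots,v_L$. In the $u$-th epoch of the successor, the valid arms are those at positions $u,\dots,L$ of this block and $1,\dots,u$ of the successor. Let $T'_u$ be the budget of that epoch and $b_u$ the value of the leader in it. If the stream ends early, extend $T'_u$ by zeros and $b_u$ by its last value. Note that $b_u$ is nondecreasing. Put
\[
x_i=T'_1+\dots+T'_i,\qquad x_0=0,\qquad X=x_L>0.
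\]
Carrying a set $A\subseteq[L]$ into the successor, and also keeping the leader, yields the total value
\[
V(A)=\sum_{u=1}^LT'_u\max\big(\{b_u\}\cup\{v_i:i\in A,\ i\ge u\}\big).
\]

Algorithm~\ref{alg:summary} chooses such a set without knowing $(b_u)$. It takes prices $0<\lambda_1\le\lambda_2\le\cdots$, and we write $\Lambda_j=\lambda_1+\dots+\lambda_j$ with $\Lambda_0=0$. It partitions the positions seen so far into \emph{cells} $C_j=(r_{j-1},r_j]$ for $j=1,\dots,J$, where $r_0=0$. Cell $j$ has a \emph{floor} $\theta_j\ge0$ and possibly a \emph{witness} $p_j$. The \emph{summary} is the set of all $r_j$ and $p_j$.

\begin{algorithm}[h]
\caption{\textsc{Summary}$(\lambda_1,\lambda_2,\dots)$}\label{alg:summary}
\For{each arriving position $i=1,\dots,L$}{
Let $j$ be the first cell with $v_i\ge\theta_j$. If there is none, append a new cell $j$ with $\theta_j=0$\;
Delete all cells after $j$, and set $r_j\gets i$\;
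\If{$(v_i-\theta_j)(x_i-x_{r_{j-1}})>\lambda_j$}{
$\theta_j\gets v_i-\lambda_j/(x_i-x_{r_{j-1}})$ and $p_j\gets i$\;}
}
\end{algorithm}

For the final summary $S$, define the \emph{cut} $j^*$ as the first $j<J$ with $b_{r_j}>\theta_j$, or as $J$ if there is none. The cut is known by the end of the successor. The following inequality is the core of the analysis.

\begin{lemma}\label{lem:cover}
Every $O\subseteq[L]$ satisfies $V(O)-V(S)\le|O|\,\lambda_{j^*}-\Lambda_{j^*-1}$.
\end{lemma}

\subsection{Choosing the prices}

Let $N$ be the least $m$ with $m\eta_m\ge1$. For $m\ge N$ we use the buckets of \cite{BWWZ26}. For smaller $m$ we use summaries, whose prices come from a \emph{ledger} $(\tau,\alpha,\beta)$. In the ledger, $\alpha m-\beta$ bounds the deficit so far against $m$-schedules, and $\tau\eta_m$ is the deficit that we allow. The cut of a block is known one block late, so odd and even blocks have separate ledgers.

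Given a ledger, we charge the largest prices that respect the allowance:
\begin{equation}\label{eq:price}
\sigma_m=\tau\eta_m-(\alpha m-\beta),\qquad\lambda_j=\min_{1\le m\le N}\frac{\sigma_m+\Lambda_{j-1}}{m}.
\end{equation}

\begin{algorithm}[h]
\caption{Instance-optimal regret minimization for the profile $\eta$}\label{alg:main}
Set both ledgers to $(T/4,0,0)$, and split $[0,1]$ into $N$ buckets of equal length\;
\For{each block}{
\If{the block has a successor, of total budget $X$}{
Add $X/2$ to $\tau$ in the block's ledger, and start a summary with the prices \eqref{eq:price}\;}
\For{each epoch $t$ of the block}{
Pull arm $t$ exactly $s$ times to obtain its value\;
Spend the other $T_t-s$ pulls on an accessible arm of largest value\;
Update the block's summary, the leader, and the newest arm of each bucket\;
Keep these arms and the previous block's summary, omitting expired arms\;}
\If{there is a previous block}{
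\emph{Settle} it: with its ledger, prices, and cut, set $\alpha\gets\alpha+\lambda_{j^*}$ and $\beta\gets\beta+\Lambda_{j^*-1}$\;
Discard its summary\;}
}
\end{algorithm}

\subsection{Tight bounds and consequences}

In the next three statements, the budgets are equal and $n\ge2W$.

\begin{corollary}\label{cor:exp}
For every $K\ge1$, there is an algorithm with memory $O(K)$ such that, for all $m$ and all instances,
\[
\E[R_T]\le\OPT_m+\frac TK\,e^{-K/m}+\frac{BW}{K}+3\zeta T.
\]
For any one $m$ fixed in advance, the same holds without the term $BW/K$.
\end{corollary}

\begin{corollary}\label{cor:char}
Let $\eta$ be a profile with $\eta_1=\eta_2\ge6\zeta$ and $\Gamma(\eta,n/W)\le W^{0.99}$. The least memory with which $\eta$ can be achieved is $\Theta(\Gamma(\eta,n/W))$.
\end{corollary}

The sampling term $\zeta T$ is also unavoidable, apart from its logarithm.

\begin{theorem}\label{thm:noise}
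For every algorithm with memory $1\le M\le W/16$, some instance has $\OPT_2=0$ and $\E[R_T]\ge n^{1/3}T^{2/3}/128$.
\end{theorem}

\begin{remark}[Multiple passes]\label{rem:pass}
Suppose an $m$-arm algorithm makes several passes, each obeying the window rule. Each pass has regret at least $\OPT_m$. By Corollary~\ref{cor:exp}, one pass with $O(m\log(2+T/n))$ arms matches even its best pass up to $O(\zeta T)$. Conversely, space is counted in arms, so with deterministic rewards an algorithm can record the means in a first pass and attain $\OPT_m$ in the second. Theorem~\ref{thm:lb}(a) shows that matching this second pass requires the logarithmic overhead.
\end{remark}

\begin{remark}[Competitive ratio]\label{rem:bk}
In the setting of \cite{BK09}, with exact positive values and unit budgets, the guarantee can be made multiplicative. Let $m\le K$ and $\eps=e^{-K/m}/K$. Use the prices \eqref{eq:price} with $N=m$ and $\sigma_1=\dots=\sigma_m=\eps XU$, where $U$ is the largest value so far in the block. When $U$ increases, all earlier arms of the block are dominated, so we restart the summary as if their values were $0$.

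After scaling by $U$, Lemmas~\ref{lem:cover} and~\ref{lem:size} give memory $O(K)$ and a deficit of at most $\eps XU$ per block. A $1$-schedule can hold the maxima of all odd blocks, or of all even blocks, for their whole lifetimes. It therefore earns at least $\frac12\sum XU$. So we earn at least a $1-2e^{-K/m}/K$ fraction of the reward of the best $m$-schedule.
\end{remark}

\section{Instance-Optimal Memory for $\eps$-Exploration}\label{sec:explore}

In exploration there are no budgets, and the algorithm outputs an accessible arm in each epoch. Call an instance \emph{$(m,\eps)$-feasible} if some $m$-schedule has $\max_{i\in A_t}\mu_i\ge\mu_t^*-\eps$ for all $t$.

\begin{theorem}\label{thm:explore}
Let $m\ge1$, $\eps\ge0$, and $\xi,\delta\in(0,1)$. There is a single-pass algorithm with memory $2m+1$ that pulls each arm $\lceil8\xi^{-2}\ln(4W/\delta)\rceil$ times and has the following property. On every $(m,\eps)$-feasible instance and for every fixed $t$, its output in epoch $t$ has mean at least $\mu_t^*-\eps-\xi$ with probability at least $1-\delta$.
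\end{theorem}

The two tasks differ because an exploring schedule must be accurate in every epoch. It has to spend its memory on the start of the staircase, and an online algorithm can do the same. A schedule that minimizes regret may skip the start and spend its memory where the area is. The proof is in Appendix~\ref{app:explore}.

\section{Conclusion and Future Work}

Small memory forces linear regret on some sliding-window streams. Nevertheless, on every stream a single pass can match the best use of $m$ arms at a logarithmic overhead in memory, and this overhead is optimal.

Some gaps remain. Our bounds on the sampling term differ by a factor $O(\ln^{1/3}W)$. For memory between $W^{0.99}$ and $W/4$, our memory bounds differ by a factor $O(\ln W/\ln(W/M))$. Our lower bounds also need $m\ge2$. Beyond these, it would be interesting to find an analogue of Lemma~\ref{lem:cover} for combinatorial bandits, where later arrivals can make several suffixes useless to different degrees.

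\begin{thebibliography}{BGWWZ26}\small
\bibitem[AAP93]{AAP93} B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. FOCS, 1993.
\bibitem[AKP22]{AKP22} A. Agarwal, S. Khanna, and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
\bibitem[AW20]{AW20} S. Assadi and C. Wang. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC, 2020.
\bibitem[BGWWZ26]{BGWWZ26} V. Braverman, S. Garg, C. Wang, D. P. Woodruff, and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533, 2026.
\bibitem[BK09]{BK09} L. Becchetti and E. Koutsoupias. Competitive analysis of aggregate max in windowed streaming. ICALP, pages 156--170, 2009.
\bibitem[Bla56]{Bla56} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 1956.
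\bibitem[BWWZ26]{BWWZ26} V. Braverman, C. Wang, L. Wang, and S. Zhou. Online learning with recency: Algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977, 2026.
\bibitem[GW93]{GW93} J. Gil and M. Werman. Computing 2-D min, median, and max filters. \emph{IEEE TPAMI}, 1993.
\bibitem[HYZ25]{HYZ25} Y. He, Z. Ye, and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA, 2025.
\bibitem[JHTX21]{JHTX21} T. Jin, K. Huang, J. Tang, and X. Xiao. Optimal streaming algorithms for multi-armed bandits. ICML, 2021.
\bibitem[LS20]{LS20} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[LSPY18]{LSPY18} D. Liau, Z. Song, E. Price, and G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018.
\bibitem[MPK21]{MPK21} A. Maiti, V. Patil, and A. Khan. Multi-armed bandits with bounded arm-memory: Near-optimal guarantees for best-arm identification and regret minimization. NeurIPS, 2021.
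\bibitem[NWF78]{NWF78} G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming}, 1978.
\bibitem[ST85]{ST85} D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. \emph{Communications of the ACM}, 1985.
\bibitem[vH92]{vH92} M. van Herk. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. \emph{Pattern Recognition Letters}, 1992.
\bibitem[Wan23]{Wan23} C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML, 2023.
\bibitem[YZZ25]{YZZ25} Z. Ye, C. Zhang, and J. Zhao. Tight gap-dependent memory-regret trade-off for single-pass streaming stochastic multi-armed bandits. arXiv:2503.02428, 2025.
\end{thebibliography}

\appendix

\section{Technical Preliminaries}

We use two standard tools; see, e.g., \cite{LS20}.

\begin{proposition}[Hoeffding bounds]\label{prop:hoeff}
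Let $v_i$ be the average of $s$ independent samples in $[0,1]$ with mean $\mu_i$. Then $\Pr[|v_i-\mu_i|\ge z]\le2e^{-2sz^2}$ for $z>0$. For a fixed set of at most $W$ indices, $\E[\max_i(v_i-\mu_i)]\le\sqrt{(\ln W)/(2s)}$.
\end{proposition}

\begin{proposition}[Change of measure]\label{prop:kl}
Suppose two instances differ only in arm $i$, which is Bernoulli with mean $1/2$ in the first and $1/2+\Delta$ in the second, where $0<\Delta\le1/4$. Let $n_i$ be the expected number of pulls of arm $i$ through a fixed epoch in the first instance. Then the laws of the history through that epoch have KL divergence at most $4\Delta^2n_i$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2\Delta^2n_i}$.
\end{proposition}

\section{The Complete Details for Results in Section~\ref{sec:alg}}\label{app:alg}

\subsection{The analysis of Algorithm~\ref{alg:summary}}

\begin{lemma}\label{lem:inv}
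After each iteration of Algorithm~\ref{alg:summary}, every cell $j$ has the following properties.
\begin{enumerate}
\item[(i)] $v_{r_j}\ge\theta_j$, and $v_l<\theta_j$ for every position $l>r_j$ seen so far.
\item[(ii)] $(v_l-\theta_j)(x_l-x_{r_{j-1}})\le\lambda_j$ for all $l\in C_j$.
\item[(iii)] If $\theta_j>0$, then $p_j\in C_j$ is defined and gives equality in (ii). This applies to every $j<J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction. Suppose position $i$ joins cell $j$. Earlier cells are unchanged and have floors above $v_i$, so their properties persist.

The floor of cell $j$ does not decrease and stays at most $v_i$, which gives (i). Property (ii) persists for the old members of the cell. It holds for the positions absorbed from deleted cells, since their values are below the old floor by (i). The update enforces it for $i$.

The floor changes only together with the witness, and then equality holds. Moreover, $r_{j-1}$ cannot change unless cell $j$ is deleted. This gives the first part of (iii). Finally, (i) gives $\theta_j>v_{r_J}\ge0$ for $j<J$.
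\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $V_j(A)$ be the contribution to $V(A)$ of the epochs $u\in C_j$, and let
\[
G_j=\sum_{u\in C_j}T'_u\max\{b_u,\theta_j\}.
\]
In an epoch $u\in C_j$, the arms of earlier cells have expired, and the arms of later cells have values below $\theta_j$. The maximum in the definition of $V(O)$ is thus at most
\[
\max\{b_u,\theta_j\}+\sum_{l\in O\cap C_j,\ l\ge u}\max\{0,v_l-\theta_j\}.
\]
Multiply by $T'_u$ and sum over $u\in C_j$. Position $l$ receives the weight $x_l-x_{r_{j-1}}$, so (ii) gives
\[
V_j(O)\le G_j+|O\cap C_j|\,\lambda_j.
\]

We compare this with $V_j(S)$ in three cases.
\begin{itemize}
\item For $j=j^*$, the arm $r_j$ is valid throughout $C_j$, so $V_j(S)\ge G_j$ by (i).
\item For $j<j^*$, we have $b_u\le b_{r_j}\le\theta_j$ on $C_j$. The arm $r_j$ again secures $G_j$, and the witness adds $v_{p_j}-\theta_j$ in each epoch $u\le p_j$. By (iii), $V_j(S)\ge G_j+\lambda_j$.
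\item For $j>j^*$ and $u\in C_j$, we have $b_u\ge b_{r_{j^*}}>\theta_{j^*}>v_l$ for all $l\ge u$. So $V_j(S)=V_j(O)$.
\end{itemize}
The prices are nondecreasing, and hence
\[
V(O)-V(S)\le\sum_{j\le j^*}|O\cap C_j|\,\lambda_j-\Lambda_{j^*-1}\le|O|\,\lambda_{j^*}-\Lambda_{j^*-1}.\qedhere
\]
\end{proof}

The next lemma bounds the number of cells.

\begin{lemma}\label{lem:size}
Let $\lambda_j=\min_{m\le N}(\sigma_m+\Lambda_{j-1})/m$, where $\sigma_m\ge Xg_m$ and $0<g_1\le\dots\le g_N$. Then, at all times,
\[
J\le2N+2+\frac1{\ln2}\sum_{m\le N}\lnp\frac1{mg_m}.
\]
\end{lemma}

\begin{proof}
Divide all $x_i$, $\sigma_m$, and $\lambda_j$ by $X$, so that $X=1$. For $j<J$, the intervals $(x_{r_{j-1}},x_{p_j}]$ are disjoint subsets of $[0,1]$. By Lemma~\ref{lem:inv}(i), so are the intervals $(\theta_j,v_{p_j}]$. By (iii), the product of the two lengths is $\lambda_j$. The Cauchy--Schwarz inequality gives
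\[
\sum_{j<J}\sqrt{\lambda_j}\le1.
\]
If $\Lambda_{j-1}\ge1/N$, then $\lambda_j\ge1/N^2$. So at most $N+1$ cells have $\Lambda_{j-1}\ge1/N$.

For the other cells, consider $f(z)=\prod_{m\le N}(1+z/g_m)$. If $m_0$ attains the minimum that defines $\lambda_j$, then
\[
\frac{f(\Lambda_j)}{f(\Lambda_{j-1})}=\prod_{m\le N}\Big(1+\frac{\lambda_j}{g_m+\Lambda_{j-1}}\Big)\ge1+\frac{m_0\lambda_j}{g_{m_0}+\Lambda_{j-1}}\ge2.
\]
Since $f(0)=1$, the condition $\Lambda_{j-1}<1/N$ implies
\[
j-1\le\log_2f(1/N)\le N+\frac1{\ln2}\sum_{m\le N}\lnp\frac1{mg_m}.\qedhere
\]
\end{proof}

\subsection{The analysis of Theorem~\ref{thm:ub} and Algorithm~\ref{alg:main}}

\begin{lemma}\label{lem:ledger}
Each ledger always satisfies $\alpha m-\beta\le\tau\eta_m$ for all $m\le N$. When the prices of a block are set, $\sigma_m\ge X\eta_m/2$ for all $m\le N$. In particular, the prices are positive and nondecreasing.
\end{lemma}

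\begin{proof}
The first claim holds initially. In each ledger, increases of $\tau$ alternate with settlements. Adding $X/2$ to $\tau$ preserves the first claim and gives the second. A settlement increases $\alpha m-\beta$ by $m\lambda_{j^*}-\Lambda_{j^*-1}$. By \eqref{eq:price}, this is at most the remaining slack $\sigma_m$.
\end{proof}

\begin{lemma}\label{lem:space}
We have $N=O(1+\Psi(\eta))$, and Algorithm~\ref{alg:main} stores $O(\Gamma(\eta,\nu))$ arms.
\end{lemma}

\begin{proof}
Write $\Psi=\Psi(\eta)$. If $N\ge3$, then $a=\lfloor(N-1)/2\rfloor$ has $a\eta_a\le a\eta_{N-1}<1/2$. Hence $\Psi\ge a\ln2$, which proves the first claim.

The algorithm stores a leader, at most $N$ bucket arms, and two summaries. It remains to bound the number of cells of a summary. Consider the ledger at the moment when the prices are set. Call $m\le N$ \emph{tight} if $\alpha m-\beta>\tau\eta_m/2$.

We have $\tau\ge T/4\ge\nu X/4$, so every $m\le N$ that is not tight has $\sigma_m/X\ge g^{(0)}_m:=\nu\eta_m/8$. Moreover,
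\[
\sum_{m\le N}\lnp\frac1{mg^{(0)}_m}\le\Phi(\nu\eta)+3N.
\]
If no $m$ is tight, Lemma~\ref{lem:size} finishes the proof.

Otherwise, let $m_1$ and $m_2$ be the smallest and largest tight values. Then $\beta<\alpha m_1$ and $\tau\eta_{m_2}<2\alpha m_2$. For $2m_1\le m\le m_2$, Lemma~\ref{lem:ledger} gives
\[
\tau\eta_m\ge\alpha m-\beta\ge\frac{\alpha m}2\ge\tau\eta_{m_2}\cdot\frac m{4m_2}.
\]
Define two more nondecreasing sequences:
\[
g^{(1)}_m=\begin{cases}\eta_{m_1}/2&\text{if }m\le2m_1,\\ \infty&\text{otherwise,}\end{cases}
\qquad
g^{(2)}_m=\begin{cases}\eta_{m_2}\,m/(8m_2)&\text{if }m\le m_2,\\ \infty&\text{otherwise.}\end{cases}
\]
Every tight $m$ lies in $[m_1,m_2]$, so it has $\sigma_m/X\ge\eta_m/2\ge\min\{g^{(1)}_m,g^{(2)}_m\}$. Lemma~\ref{lem:size} therefore applies to the nondecreasing sequence $g=\min\{g^{(0)},g^{(1)},g^{(2)}\}$. The sum in that lemma is at most the sum of the three separate sums. By \eqref{eq:log},
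\begin{align*}
\sum_{m\le2m_1}\lnp\frac2{m\eta_{m_1}}&\le2m_1\lnp\frac1{m_1\eta_{m_1}}+\sum_m\lnp\frac{2m_1}m\le2\Psi+2N,\\
\sum_{m\le m_2}\lnp\frac{8m_2}{m^2\eta_{m_2}}&\le m_2\lnp\frac1{m_2\eta_{m_2}}+2\sum_m\lnp\frac{3m_2}m\le\Psi+6N.
\end{align*}
Thus $J=O(N+\Psi+\Phi(\nu\eta))=O(\Gamma(\eta,\nu))$.
\end{proof}

For the rest of this subsection, $v_i$ is the value of arm $i$ of the whole stream, and $i_t$ is the accessible arm of largest value that Algorithm~\ref{alg:main} chooses in epoch $t$.

\begin{lemma}\label{lem:values}
Let $o_t$ be an arm accessible to some fixed $m$-schedule in epoch $t$, for each $t$. For every outcome of the values,
\[
\sum_tT_t(v_{o_t}-v_{i_t})\le\eta_mT.
\]
\end{lemma}

\begin{proof}
Suppose $m\ge N$. The newest arm in the bucket of $o_t$ is valid and accessible to the algorithm. So $v_{o_t}-v_{i_t}\le1/N\le\eta_m$.

Now suppose $m<N$. In the first block, the leader has the largest valid value, so those terms are nonpositive. Consider any block with a successor. Let $S$ be its summary, and let $O$ be the set of its arms that the schedule stores at the end of the block. Then $|O|\le m$.

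Over the epochs of the successor, $\sum T_tv_{o_t}\le V(O)$ and $\sum T_tv_{i_t}\ge V(S)$. By Lemma~\ref{lem:cover}, the difference is at most the amount that the block's settlement adds to $\alpha m-\beta$. By Lemma~\ref{lem:ledger}, the total is at most $\eta_m$ times the sum of the two final values of $\tau$. That sum is $T/2+\frac12\sum X\le T$.
\end{proof}

\begin{proof}[Finalizing the proof of Theorem~\ref{thm:ub}]
Lemma~\ref{lem:space} bounds the memory. Fix a schedule that attains $\OPT_m$, and let $o_t$ be its best accessible arm in epoch $t$. The pulls made on arrival cost at most $ns$, so
\[
R_T\le ns+\sum_tT_t\big[(\mu_t^*-\mu_{o_t})+(\mu_{o_t}-v_{o_t})+(v_{o_t}-v_{i_t})+(v_{i_t}-\mu_{i_t})\big].
\]
The first terms sum to $\OPT_m$. The second have mean zero, because $o_t$ is not random. The third sum to at most $\eta_mT$ by Lemma~\ref{lem:values}. Finally, $i_t$ is one of at most $W$ valid arms, so Proposition~\ref{prop:hoeff} gives $\E[v_{i_t}-\mu_{i_t}]\le\sqrt{(\ln W)/(2s)}$.

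For equal budgets, the claim is trivial if $\zeta\ge1$. Otherwise take $s=\lceil\zeta B\rceil\le B$. Since $\zeta B\ge(\ln2)^{1/3}>1/2$, we have $ns\le2\zeta T$. Also $\sqrt{(\ln W)/(2s)}\le\zeta$.
\end{proof}

\subsection{The analysis of Corollaries~\ref{cor:exp} and~\ref{cor:char}}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Apply Theorem~\ref{thm:ub} with $\eta_m=(e^{-K/m}+W/n)/K$. By \eqref{eq:log},
\[
\Psi(\eta)\le\max_m\big(K+m\lnp(K/m)\big)\le2K,\qquad\Phi\big(\tfrac nW\eta\big)\le\sum_m\lnp(K/m)\le K.
\]
For one fixed $m$, take $\eta_k=e^{-K/m}/K$ for $k\le m$ and $\eta_k=1$ for $k>m$. The terms of $\Phi$ are nonincreasing, so $\Psi(\eta)\le\Phi(\eta)$. Also $\Phi(\frac nW\eta)\le\Phi(\eta)\le\sum_{k\le m}\big(K/m+\lnp(K/k)\big)\le2K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Theorem~\ref{thm:ub}, applied to $\eta/2$, achieves $\eta$. Halving the profile leaves the logarithms with $m\ge2N$ equal to zero and increases each of the others by at most $\ln2$. So $\Gamma(\eta/2,n/W)\le\Gamma(\eta,n/W)+4N$, which is $O(\Gamma(\eta,n/W))$ by Lemma~\ref{lem:space}.

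Conversely, suppose memory $M$ achieves $\eta$. If $M\le W^{0.99}/4$, Theorem~\ref{thm:lb}(b) with $\rho=1$ gives $\Gamma(\eta,n/W)=O(M)$. Otherwise $\Gamma(\eta,n/W)\le W^{0.99}<4M$.
\end{proof}

\subsection{The analysis of Theorem~\ref{thm:noise}}

\begin{proof}
Let $\Delta=B^{-1/3}/4$. The instance has $\lfloor n/(2W)\rfloor\ge n/(4W)$ periods of $2W$ Bernoulli arms, followed by arms of mean $1$. In a period, arm $1$ has mean $1$. At most one \emph{special} arm in $H=\{i:W/2<i\le W\}$ has mean $1/2+\Delta$, and all other arms have mean $1/2$. Storing arm $1$ and the special arm shows that $\OPT_2=0$.

We fix the periods in order. Consider the current period with no special arm. Let $n_i$ be the expected number of pulls of its arm $i$ through its epoch $W$, and let $\pi_i$ be the probability that this arm is stored after that epoch.

If $\sum_{i\in H}n_i\ge|H|/(64\Delta^2)$, we use no special arm. Each of these pulls costs $1/2$, so the period costs at least $W/(256\Delta^2)=WB^{2/3}/16$ in expectation.

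Otherwise, by Markov's inequality, some $i\in H$ has both $n_i\le1/(32\Delta^2)$ and $\pi_i\le2M/|H|\le1/4$. We make this arm special. By Proposition~\ref{prop:kl}, it is then stored with probability at most $1/2$. When it is not stored, every pull in the next $i-1\ge W/4$ epochs costs $\Delta$. The period thus costs at least $\Delta BW/8=WB^{2/3}/32$ in expectation.

Summing over the periods gives $\E[R_T]\ge nB^{2/3}/128=n^{1/3}T^{2/3}/128$.
\end{proof}

\section{The Complete Details for Results in Section~\ref{sec:explore}}\label{app:explore}

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
We use values, blocks, and the leader as in Section~\ref{sec:alg}, and put $\kappa=\eps+\xi/2$. On the positions of a block seen so far, define cells as follows. Let $r_0=0$. While positions remain, let $\theta_j=\max_{l>r_{j-1}}v_l-\kappa$, and let $r_j$ be the last position with value at least $\theta_j$.

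The first $m$ cells can be maintained online. When position $i$ arrives, find the first maintained cell $j$ with $v_i\ge\theta_j$. Set $r_j\gets i$ and $\theta_j\gets\max\{\theta_j,v_i-\kappa\}$, and delete the later cells. If there is no such cell and fewer than $m$ cells exist, open a cell that ends at $i$ and has floor $v_i-\kappa$.

The algorithm stores the leader and the arms $r_j$ with $j\le m$ for the current and previous blocks. This is at most $2m+1$ arms. It outputs an accessible arm of largest value.

Fix an epoch $t$, and let $u$ be its position in its block. By Proposition~\ref{prop:hoeff}, with probability at least $1-\delta$, all values in this block and the previous one are within $\xi/4$ of their means. Assume this event. It suffices to find an accessible arm whose value is within $\kappa$ of the largest valid value, since the output then has mean at least $\mu_t^*-\kappa-\xi/2=\mu_t^*-\eps-\xi$.

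In the first block, the leader is such an arm. In a later block, let $F(u)=\max_{l\ge u}v_l$ over the previous block. If $u$ lies in a cell $j\le m$ of that block, then $r_j$ is valid and $v_{r_j}\ge F(u)-\kappa$. The better of $r_j$ and the leader is then such an arm. If $b_u\ge F(u)-\kappa$, the leader is such an arm.

It remains to rule out the case $u>r_m$ and $b_u<F(u)-\kappa$. Consider the epochs $u_j=r_{j-1}+1\le u$ for $j=1,\dots,m+1$. Since $b$ is nondecreasing and $F$ is nonincreasing, $b_{u_j}<F(u_j)-\kappa$. In epoch $u_j$, the schedule that witnesses feasibility has an accessible arm of value at least $F(u_j)-\kappa$. That arm must therefore belong to the previous block, at a position greater than $r_{j-1}$. For $j\le m$, its value is at least $\theta_j$, so its position is at most $r_j$. These $m+1$ arms are distinct, and the schedule stored all of them at the end of the previous block. This contradicts its memory bound.
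\end{proof}

\end{document}
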